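\documentclass{amsart}

\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title[The exact price of envy-freeness]{The exact price of envy-freeness for $n$ agents and up to $n(n-1)$ indivisible items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The price of envy-freeness measures the welfare that is lost, in the worst case, by insisting on an envy-free allocation when one exists. We study it for $m$ indivisible items and $n$ agents with normalized additive utilities. Kurz determined it up to an additive constant for $m=n$ and up to a constant factor for $m=n+O(\sqrt n)$. He asked for exact values with $m>n$ and for the growth when the number of items is linear or subquadratic in $n$. We give an exact closed formula for all $n\ge 3$ and $n\le m\le n(n-1)$. Throughout this range the price is within $1/\sqrt m$ of $n\sqrt m/(2n-\sqrt m)$. The lower bounds rest on a construction in which two agents enforce a prescribed partition of the items without using any additional item.
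\end{abstract}

\maketitle

\section{Introduction}

A fair allocation of goods may have much smaller welfare than an unconstrained one. The worst-case ratio, called the price of fairness, was introduced by Bertsimas et al.\ \cite{bertsimas} and by Caragiannis et al.\ \cite{caragiannis}. For envy-free allocations of indivisible items among $n$ agents with normalized additive utilities, the latter authors showed that it is $\Theta(n)$. Their examples have a quadratic number of items.

Kurz \cite{kurz} made the number $m$ of items a second parameter. He proved that the price of envy-freeness is $\frac12\sqrt n+O(1)$ for $m=n$, and $\Theta(\sqrt n)$ for $n\le m\le n+O(\sqrt n)$. For $m=n$ he also computed exact values by integer programming. He asked whether exact values can be found for $m>n$, and how the price behaves for $m\in\Theta(n)$ and for $m\in\Theta(n^\alpha)$ with $\alpha<2$. Later work has concentrated on relaxations of envy-freeness. For example, the price of envy-freeness up to one item is $\Theta(\sqrt n)$ \cite{barman,bei}. Further relaxations are treated in \cite{li} and, for $m\le n+3$, in \cite{lim}. We know of no later work that settles the two questions.

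We answer both by determining the price of envy-freeness exactly for all $n\ge3$ and $n\le m\le n(n-1)$, see Theorem~\ref{thm_main}. In this range it equals
$$
  \frac{n\sqrt m}{2n-\sqrt m}
$$
up to an error of at most $1/\sqrt m$, see Theorem~\ref{thm_smooth}. So for a subquadratic number of items it is asymptotic to $\frac12\sqrt m$: the square root in Kurz's theorem is that of the number of items. For $m=n$ the formula replaces his integer program and refines his estimate to $\frac12\sqrt n+\frac14+O(1/\sqrt n)$.

Our examples start from a known pattern, in which some agents spread their utility evenly over disjoint sets and the others contribute little. It was used for divisible goods in \cite{caragiannis} and for indivisible ones in \cite{bei,kurz,kyropoulou}. In \cite{kyropoulou} it yields the lower bound $n\sqrt n/(2n-\sqrt n)$ for envy-freeness up to one item. Kurz showed that, for $m=n$, this pattern with sets of almost equal size is extremal. In that case every envy-free allocation splits the items into singletons. For $m>n$ the main task is to rule out envy-free allocations that bundle the items more favorably.

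\section{Basic notation and definitions}

We mostly follow the notation of \cite{kurz}. An \emph{instance} consists of agents $\mathcal J=\{1,\dots,n\}$, a set $\mathcal I$ of $m$ items, and non-negative additive utility functions $u_j$ with $u_j(\mathcal I)=1$ for $j\in\mathcal J$. An \emph{allocation} $\mathcal A=(A_1,\dots,A_n)$ gives every item to exactly one agent. Its \emph{welfare} is $\sum_j u_j(A_j)$. It is \emph{envy-free} if $u_j(A_j)\ge u_j(A_{j'})$ for all $j,j'\in\mathcal J$. Note that an agent with $u_j(A_j)\ge\frac12$ envies nobody.

Let $u^\star$ be the maximum welfare of an allocation and $u_f^\star$ the maximum welfare of an envy-free allocation. The \emph{price of envy-freeness} $p_{envy}(n,m)$ is the supremum of $u^\star/u_f^\star$ over all instances with $n$ agents and $m$ items that admit an envy-free allocation. In such an allocation each agent has utility at least $\frac1n$. So no bundle is empty, and we need $m\ge n$.

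In all proofs of upper bounds we fix an instance, an allocation $(O_1,\dots,O_n)$ of welfare $u^\star$, and an envy-free allocation $(A_1,\dots,A_n)$ of welfare $u_f^\star$. We write
$$
  t_j=|O_j|,\qquad o_j=u_j(O_j),\qquad v_j=u_j(A_j).
$$
Every item lies in some $A_{j'}$, so its utility for agent $j$ is at most $v_j$. Hence
\begin{equation}\label{eq_basic}
  v_j\ge\frac1n,\qquad o_j\le\min(1,t_jv_j),\qquad \sum_{j=1}^n t_j=m.
\end{equation}

\section{The exact value for at most $n(n-1)$ items}

For $n\le m\le(n-1)^2$ we set
$$
  a=\left\lfloor\sqrt m\right\rfloor,\qquad b=\left\lfloor\sqrt m+\tfrac12\right\rfloor,\qquad c=m-ab,\qquad
  \gamma=\frac1a+\frac1b-\frac1n.
$$
Then $b\in\{a,a+1\}$, $b\le n-1$, $b(b-1)<m\le b(b+1)$, and $0\le c\le a$. If $b=a+1$, then $c\ge1$. We define the positive numbers
$$
  \rho_1=\left(\gamma-\frac{c}{a(a+1)b}\right)^{-1},\qquad
  \rho_2=\frac1\gamma\left(1+\frac{c}{an}\right).
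$$

\begin{theorem}\label{thm_main}
For $n\ge3$ we have
$$
  p_{envy}(n,m)=
  \begin{cases}
    \max(\rho_1,\rho_2)&\text{if } n\le m\le(n-1)^2,\\[2mm]
    \dfrac{(n-1)(n^2-n+1)}{2n^2-2n+1-m}&\text{if }(n-1)^2<m\le n(n-1).
  \end{cases}
$$
\end{theorem}

For $m=n=3,\dots,9$ the formula gives $\frac87,\frac43,\frac{60}{43},\frac32,\frac{63}{40},\frac{72}{43},\frac95$, in agreement with the computations in \cite{kurz}. For $n=4$ and $m=4,\dots,12$ it gives
$$
  \frac43,\ \frac32,\ \frac{12}{7},\ \frac{27}{14},\ \frac{15}{7},\ \frac{12}{5},\ \frac{13}{5},\ \frac{39}{14},\ 3.
$$
Here $\rho_1>\rho_2$ for $m=6$ and $\rho_1<\rho_2$ for $m=7$, so both terms are needed. We prove the upper bounds in the next two subsections and then construct matching examples. From now on $n\ge3$.

\subsection{The upper bound for $m\le(n-1)^2$}
In this range the constraints (\ref{eq_basic}) and the integrality of the $t_j$ are all that we need.

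\begin{lemma}\label{lem_upper1}
If $n\le m\le(n-1)^2$, then $p_{envy}(n,m)\le\max(\rho_1,\rho_2)$.
\end{lemma}
\begin{proof}
Set $\rho=\max(\rho_1,\rho_2)$, $\beta=\frac1\rho+\frac1n$, and $\lambda=\frac1{\rho n}$. The inequalities $\rho\ge\rho_1$ and $\rho\ge\rho_2$ can be written as
\begin{equation}\label{eq_beta}
  \beta\le\frac1a+\frac1b-\frac{c}{a(a+1)b}\qquad\text{and}\qquad
  \beta\le\frac1a+\frac1b-\frac{c\lambda}{a}.
\end{equation}
With $x=a\left(\frac1b-\frac1n\right)\ge0$ we have $\rho_2=\left(\frac mn+bx\right)/(1+x)$. Since $m\le(a+1)b\le nb$, this gives $\rho_2\ge\frac mn$, and therefore $\lambda\le\frac1m$.

Let $D=\{j\mid t_j>\rho\}$ and $d=|D|$. By (\ref{eq_basic}),
\begin{align*}
  \frac{o_j}{\rho}-v_j&\le o_j\left(\frac1\rho-\frac1{t_j}\right)\le\frac1\rho-\frac1{t_j}&&\text{for }j\in D,\\
  \frac{o_j}{\rho}-v_j&\le v_j\left(\frac{t_j}{\rho}-1\right)\le\lambda t_j-\frac1n&&\text{for }j\notin D.
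\end{align*}
We add $\frac1n$ to each of these $n$ inequalities and sum up. For every $\mu\ge\lambda$ this yields
\begin{equation}\label{eq_dual}
  \frac{u^\star}{\rho}-u_f^\star+1\le\mu m+\sum_{j\in D}\left(\beta-\frac1{t_j}-\mu t_j\right).
\end{equation}
It suffices to find $\mu\ge\lambda$ for which the right hand side is at most $1$.

If $d\ge a+1$, we take $\mu=\frac1{ab}\ge\frac1m\ge\lambda$. As $b\in\{a,a+1\}$, every positive integer $t$ satisfies
$$
  \frac1t+\mu t-\frac1a-\frac1b=\frac{(t-a)(t-b)}{abt}\ge0.
$$
By the first inequality in (\ref{eq_beta}), the right hand side of (\ref{eq_dual}) is at most
$$
  1+\frac{c}{ab}-\frac{dc}{a(a+1)b}\le1.
$$

If $d\le a$, we take $\mu=\max\left(\lambda,\frac1{b(b+1)}\right)$. Then $\mu m\le1$ and $\mu b(b-1)\le1\le\mu b(b+1)$. So every positive integer $t$ satisfies
$$
  \frac1t+\mu t-\frac1b-\mu b=\frac{(t-b)(\mu bt-1)}{bt}\ge0.
$$
From (\ref{eq_beta}) and $a\le b$ we get $\beta\le\frac1a+\frac1b-\frac{c\mu}{a}$. Thus each term of the sum in (\ref{eq_dual}) is at most $\frac1a-\frac{c\mu}{a}-\mu b=\frac{1-\mu m}{a}$. The right hand side is therefore at most $\mu m+\frac da(1-\mu m)\le1$.
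\end{proof}

\subsection{The upper bound for $(n-1)^2<m\le n(n-1)$}
Here (\ref{eq_basic}) is in general not sufficient. We show that an instance violating the bound would have an envy-free allocation of large welfare.

\begin{lemma}\label{lem_upper2}
Let $m=n(n-1)-k$ with $0\le k\le n-2$, and let $q=n^2-n+1$. Then $p_{envy}(n,m)\le\frac{(n-1)q}{q+k}$.
\end{lemma}
\begin{proof}
Set $\delta_j=v_j-\frac1n\ge0$ and
$$
  \sigma_j=\frac{t_j}{n}+(n-1)\delta_j-o_j.
$$
By (\ref{eq_basic}) we have both $\sigma_j\ge(n-1-t_j)\delta_j$ and $\sigma_j\ge\frac{t_j}{n}-1$. Hence $\sigma_j\ge0$ for all $j$. If $t_j\le n-2$, then $\delta_j\le\sigma_j$, so that
\begin{equation}\label{eq_few}
  o_j\le\frac{t_j}{n}+n\sigma_j\qquad\text{whenever }t_j\le n-2.
\end{equation}
For $\sigma=\sum_j\sigma_j$ we have $(n-1)u_f^\star=u^\star+\frac kn+\sigma$.

Assume that $u^\star/u_f^\star>\frac{(n-1)q}{q+k}$. Since $(n-2)k<q$, this implies
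\begin{equation}\label{eq_large}
  u^\star/u_f^\star>n-2.
\end{equation}
The assumption is equivalent to $\frac kn+\sigma<\frac kq\,u^\star$. Writing $u^\star=\frac qn+\theta=n-1+\frac1n+\theta$, we obtain $\sigma<\frac{k\theta}{q}$. Together with $\sigma\ge0$, $nk<q$, and $u^\star\le n$ this gives
\begin{equation}\label{eq_theta}
  0\le n\sigma<\theta<1.
\end{equation}
In particular $\sigma_j<\frac1n$, and so $t_j\le n$ for all $j$.

By (\ref{eq_large}) the allocation $(O_1,\dots,O_n)$ is not envy-free, so we can assume $o_1<\frac12$. As no $o_j$ exceeds $1$, we have
\begin{equation}\label{eq_pair}
  o_1\ge\frac1n+\theta\qquad\text{and}\qquad o_1+o_j\ge1+\frac1n+\theta\quad\text{for all }j\ge2.
\end{equation}

Next we bound the sizes of the bundles. From $\frac{t_1}{n}\le o_1+\sigma_1<o_1+\frac\theta n<\frac{n+1}{n}\,o_1$ we get
\begin{equation}\label{eq_o1}
  o_1>\frac{t_1}{n+1}.
\end{equation}
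Thus $t_1\le\lfloor n/2\rfloor\le n-2$, and (\ref{eq_few}) applies to agent $1$. It gives $\frac1n+\theta\le o_1<\frac{t_1}{n}+\theta$. Hence $t_1\ge2$, and so $n\ge4$. Moreover,
\begin{equation}\label{eq_sizes}
  t_1+t_j\ge n+1\qquad\text{for all }j\ge2.
\end{equation}
For $t_j\ge n-1$ this follows from $t_1\ge2$. For $t_j\le n-2$ it follows from (\ref{eq_few}), (\ref{eq_theta}), and (\ref{eq_pair}), which give $1+\frac1n+\theta\le o_1+o_j<\frac{t_1+t_j}{n}+\theta$. In particular $t_j>t_1$.

For $j\ge2$ let $s_j=\lceil(t_j-t_1)/2\rceil$, and let $S_j$ consist of $s_j$ items of $O_j$ that agent $1$ values most. We claim that the allocation
$$
  B_1=O_1\cup S_2\cup\dots\cup S_n,\qquad B_j=O_j\setminus S_j\quad(j\ge2)
$$
is envy-free. Fix $j\ge2$. By the choice of $S_j$,
$$
  u_1(B_j)-u_1(S_j)\le\frac{t_j-2s_j}{t_j}\,u_1(O_j)\le\frac{t_1}{t_j}(1-o_1)\le o_1,
$$
where the last step uses (\ref{eq_o1}) and (\ref{eq_sizes}). So agent $1$ does not envy agent $j$. Since $2s_j\le t_j-t_1+1\le n-1$, we also have
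$$
  2s_jv_j\le\frac{t_j-t_1+1}{n}+(n-1)\delta_j=o_j+\sigma_j-\frac{t_1-1}{n}.
$$
Using (\ref{eq_few}) for agent $1$, then (\ref{eq_pair}) and (\ref{eq_theta}), we conclude
\begin{align*}
  2u_j(B_j)&\ge2o_j-2s_jv_j\ge o_j+\frac{t_1-1}{n}-\sigma_j\\
  &\ge o_1+o_j-\frac1n-n\sigma_1-\sigma_j\ge1+\theta-n\sigma>1.
\end{align*}
So agent $j$ envies nobody, which proves the claim.

It follows that $u_f^\star\ge o_1+\frac{n-1}{2}\ge\frac12u^\star$. As $n\ge4$, this contradicts (\ref{eq_large}).
\end{proof}

\subsection{Enforcing a prescribed partition}
Two agents with the same utility function must receive bundles of equal value. This is the familiar link between envy-freeness and the partition problem, cf.\ \cite{lipton}. We combine it with geometrically growing weights, a standard device for subset sums.

Let $P_1,\dots,P_n$ be a partition of $\mathcal I$ into non-empty \emph{blocks}. In each block we choose an item $g_i\in P_i$, called its \emph{anchor}. Let $N_i=P_i\setminus\{g_i\}$ and $N=\bigcup_iN_i$. We number the items of $N$ as $h_1,\dots,h_{m-n}$, listing first those of $N_1$, then those of $N_2$, and so on. Set
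$$
  L=2^{n+1},\qquad y(h_\ell)=3^\ell L,\qquad e_1=e_2=0,\qquad e_i=2^i\quad(3\le i\le n),
$$
so that $\sum_ie_i<L$. All weights are extended additively to sets. With $E=2y(N)+L$ and a parameter $K>2E$ we define positive weights
$$
  w(h)=y(h)\quad(h\in N),\qquad w(g_i)=K-y(N_i)-e_i\quad(1\le i\le n).
$$
Thus $w(P_i)=K-e_i$. For disjoint $S,T\subseteq\mathcal I$ let $\xi$ be $1$ on $S$, $-1$ on $T$, and $0$ elsewhere. Then
\begin{equation}\label{eq_diff}
  w(S)-w(T)=\kappa K+R\qquad\text{with }\kappa\in\mathbb Z\text{ and }|R|<E,
\end{equation}
where
$$
  \kappa=\sum_{i=1}^n\xi(g_i),\qquad
  R=\sum_{i=1}^n\sum_{h\in N_i}\bigl(\xi(h)-\xi(g_i)\bigr)y(h)-\sum_{i=3}^n\xi(g_i)e_i.
$$

\begin{lemma}\label{lem_ties}
If $S$ and $T$ are disjoint non-empty sets with $w(S)=w(T)$, then $\{S,T\}=\{P_1,P_2\}$.
\end{lemma}
\begin{proof}
By (\ref{eq_diff}) we have $\kappa=0$ and $R=0$. The double sum in $R$ is a multiple of $L$, and the last sum has absolute value less than $L$. So both vanish. A non-empty signed sum of distinct powers of $2$ is non-zero. Hence $\xi(g_i)=0$ for $i\ge3$, and $\kappa=0$ gives $\xi(g_1)=-\xi(g_2)$. The coefficients in the double sum are integers of absolute value at most $2$, and $2(3+\dots+3^{\ell-1})<3^\ell$. So they are all zero, i.e., $\xi$ is constant on each block. Since $\xi\ne0$, the statement follows.
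\end{proof}

\begin{lemma}\label{lem_forceA}
If $u_1=u_2=w/w(\mathcal I)$, then the bundles of every envy-free allocation are $P_1,\dots,P_n$ in some order.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem_ties}, agents $1$ and $2$ receive $P_1$ and $P_2$ in some order. So every bundle has weight at most $K$. Two anchors together weigh more than $2K-E>K$. Thus each bundle contains exactly one anchor. Let $C_i$ be the bundle containing $g_i$. From $w(C_i)\le K$ we get $y(C_i\cap N)\le y(N_i)+e_i$. All values of $y$ are multiples of $L>e_i$, so that
\begin{equation}\label{eq_capacity}
  y(C_i\cap N)\le y(N_i).
\end{equation}
Summed over $i$, both sides give $y(N)$, so equality holds for every $i$. Distinct subsets of $N$ have distinct values under $y$. Hence $C_i=P_i$.
\end{proof}

Two identical agents together contribute at most $1$ to the welfare. For $m$ close to $n(n-1)$ this is too costly, and we need a variant in which they differ. Let $w_1$ and $w_2$ agree with $w$ except for
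$$
  w_1(g_n)=w(g_n)-E,\qquad w_2(g_n)=w(g_n)-K+E.
$$
Both values are positive, since $y(N_n)+e_n<E$ and $K>2E$.

\begin{lemma}\label{lem_forceB}
Let $u_1=w_1/w_1(\mathcal I)$ and $u_2=w_2/w_2(\mathcal I)$. Suppose that each agent $j\ge3$ has positive utility for every item and satisfies $u_j(P_1)\ge u_j(P_i)$ for all $i$. Then the bundles of every envy-free allocation are $P_1,\dots,P_n$ in some order.
\end{lemma}
\begin{proof}
Let $S$ and $T$ be the bundles of agents $1$ and $2$, in either order. If $g_n\in S$, then (\ref{eq_diff}) gives
$$
  w_1(S)-w_1(T)=\kappa K-E+R,\qquad w_2(S)-w_2(T)=(\kappa-1)K+E+R.
$$
Both differences are positive if $\kappa\ge1$, and both are negative if $\kappa\le0$. In either case one of the two agents envies the other. So $g_n\notin S\cup T$. Envy-freeness now forces $w(S)=w(T)$, and $\{S,T\}=\{P_1,P_2\}$ by Lemma~\ref{lem_ties}.

Hence every bundle has $w_1$-weight at most $K$, while two anchors together have $w_1$-weight more than $2K-2E>K$. So each bundle contains exactly one anchor. Let $C_i$ be the bundle containing $g_i$. As before, (\ref{eq_capacity}) holds for $i\le n-1$.

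We know that $C_1=P_1$ and $C_2=P_2$. Let $3\le i\le n-1$ and assume $C_l=P_l$ for all $l<i$. Every item $h\in N_l$ with $l>i$ has $y(h)>y(N_i)$. So (\ref{eq_capacity}) implies $C_i\subseteq P_i$. The owner $j\ge3$ of $C_i$ does not envy the owner of $P_1$, so that $u_j(C_i)\ge u_j(P_1)\ge u_j(P_i)$. As $u_j$ is positive on every item, $C_i=P_i$. By induction this holds for all $i\le n-1$, and then also for $i=n$.
\end{proof}

\subsection{The matching lower bounds}

\begin{lemma}\label{lem_lower}
Let $k_1,\dots,k_d\in\{1,\dots,n\}$ and $r\in\{0,\dots,n\}$ satisfy $k_1+\dots+k_d+r=m\ge n$. Suppose that
\begin{enumerate}
  \item[(A)] $d\le n-2$, or
  \item[(B)] $d=n-1$, $r\le1$, all $k_i$ are at least $2$, and some $k_i$ equals $n-1$.
\end{enumerate}
Then
\begin{equation}\label{eq_lower}
  p_{envy}(n,m)\ge\frac{d+\frac rn}{\sum_{i=1}^d\frac1{k_i}+\frac{n-d}{n}}.
\end{equation}
\end{lemma}
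\begin{proof}
Borrowing a term from \cite{kurz}, we call the last $d$ agents \emph{big}. We split $\mathcal I$ into a set $T_1$ of size $r$ and sets $T_j$, one for each big agent $j$, of sizes $k_1,\dots,k_d$. In case (B) agent $2$ is big, and we arrange that $|T_2|=n-1$. We first choose non-empty blocks and anchors such that
\begin{itemize}
  \item no block contains two items of the same set $T_j$,
  \item $P_j$ contains an item of $T_j$ for every big agent $j$, and
  \item all items of $T_1$ are anchors.
\end{itemize}

In case (A) we put one item of $T_j$ into $P_j$ for each big agent $j$. Then we place the other items one by one, each into a block that has no item of its set yet, using an empty block whenever there is one. This is possible because no set has more than $n$ items. No block stays empty because $m\ge n$. The items of $T_1$ lie in different blocks, so they can be chosen as anchors.

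In case (B) we put one item of $T_2$ into each of $P_1,\dots,P_{n-1}$ and take these as anchors. For $j\ge3$ we put the items of $T_j$ into different blocks, among them $P_1$ and $P_j$. If $r=1$, the item of $T_1$ goes into $P_n$ and is its anchor. If $r=0$, the anchor is any item of the non-empty block $P_n$.

Agents $1$ and $2$ get the utility functions of Lemma~\ref{lem_forceA} in case (A), and those of Lemma~\ref{lem_forceB} in case (B). Let $z(g)=\frac1{n|P_i|}$ for $g\in P_i$, so that $z(P_i)=\frac1n$ for all $i$. For $j\ge3$ we set
$$
  u_j(S)=\begin{cases}
    \left(1-\frac1K\right)\dfrac{|S\cap T_j|}{|T_j|}+\dfrac{z(S)}{K}&\text{if $j$ is big},\\[2mm]
    z(S)&\text{otherwise}.
  \end{cases}
$$
For every agent $j$, the block $P_j$ is a most valuable one. So $(P_1,\dots,P_n)$ is envy-free. In case (B) every $T_j$ with $j\ge3$ meets $P_1$, so the hypothesis of Lemma~\ref{lem_forceB} holds. In both cases the bundles of every envy-free allocation are therefore the blocks, and
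$$
  u_f^\star=\sum_{j=1}^n\max_iu_j(P_i).
$$

Now let $K\to\infty$. Then $u_1$ tends to the uniform distribution on the $n$ anchors. So does $u_2$ in case (A), while in case (B) it tends to the uniform distribution on $\{g_1,\dots,g_{n-1}\}=T_2$. Thus $\max_iu_j(P_i)$ tends to $1/|T_j|$ for every big agent $j$ and to $\frac1n$ for every other agent. So $u_f^\star$ tends to the denominator in (\ref{eq_lower}). Giving each set $T_j$ to agent $j$ yields a welfare that tends to $d+\frac rn$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
The upper bounds are Lemmas~\ref{lem_upper1} and~\ref{lem_upper2}. For the lower bounds we apply Lemma~\ref{lem_lower}.

Let $m\le(n-1)^2$. First take $d=b$ and $r=0$, with $c$ of the $k_i$ equal to $a+1$ and the other $b-c$ equal to $a$. The right hand side of (\ref{eq_lower}) is then $\rho_1$. If $b\le n-2$, condition (A) holds. If $b=n-1$, then either $a=n-1$ and $c=0$, or $a=n-2$ and $c\ge1$. In both cases some $k_i$ equals $n-1$, so (B) holds unless $a=1$. The exception occurs only for $n=m=3$. There $\rho_1=\frac{12}{11}<\frac87=\rho_2$, so the bound $\rho_1$ is not needed.

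Next take $d=a$, all $k_i=b$, and $r=c$. The right hand side of (\ref{eq_lower}) is then $\rho_2$. Condition (A) holds unless $a=n-1$. In that case $m=(n-1)^2$ and $c=0$, so $\rho_2=\rho_1$, which we have already obtained.

Finally let $m=n(n-1)-k$ with $0\le k\le n-2$. Take $d=n-1$ and $r=1$, with $k+1$ of the $k_i$ equal to $n-1$ and the other $n-2-k$ equal to $n$. Condition (B) holds, and we get
$$
  p_{envy}(n,m)\ge\frac{n-1+\frac1n}{\frac{k+1}{n-1}+\frac{n-1-k}{n}}=\frac{(n-1)(n^2-n+1)}{n^2-n+1+k}.
$$
The last denominator equals $2n^2-2n+1-m$.
\end{proof}

\section{The growth of $p_{envy}(n,m)$ in the number of items}

The rounding in Theorem~\ref{thm_main} has very little effect on the value.

\begin{theorem}\label{thm_smooth}
If $n\ge3$ and $n\le m\le n(n-1)$, then
$$
  \frac{n\sqrt m}{2n-\sqrt m}-\frac1{\sqrt m}\le p_{envy}(n,m)\le\frac{n\sqrt m}{2n-\sqrt m}.
$$
\end{theorem}
\begin{proof}
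Set $s=\sqrt m$ and $f=\frac{ns}{2n-s}$, so that $\frac1f=\frac2s-\frac1n$ and $f\le s$. For every agent $j$ we have
$$
  \frac{o_j}{f}\le v_j-\frac1n+\frac{o_j}{mv_j}\le v_j-\frac1n+\frac{t_j}{m}.
$$
Indeed, the first inequality is affine in $o_j\in[0,1]$. It holds at $0$ since $v_j\ge\frac1n$, and at $1$ since $v_j+\frac1{mv_j}\ge\frac2s$. The second one follows from (\ref{eq_basic}). Summing over $j$ gives $u^\star/f\le u_f^\star$, which is the upper bound.

For $m\le(n-1)^2$ let $x=\frac cb\in[0,1]$, so that $a+x=\frac mb$. Using $|b-s|\le\frac12$ we obtain
$$
  \frac1{\rho_1}-\frac1f=\frac{x(1-x)}{a(a+1)(a+x)}+\frac{(b-s)^2}{bm}
  \le\frac1m\left(\frac{b}{4a(a+1)}+\frac1{4b}\right)\le\frac1{2am}.
$$
Since $\rho_1\le p_{envy}(n,m)\le f\le s$, multiplying by $f\rho_1\le m$ gives $f-\rho_1\le\frac1{2a}\le\frac1s$.

For $m=n(n-1)-k>(n-1)^2$, Theorem~\ref{thm_main} gives $p_{envy}(n,m)\ge n-1-\frac kn=\frac mn$. Here $n-1<s<n$, so that
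$$
  f-\frac mn=\frac{s(n-s)^2}{n(2n-s)}\le\frac1n\le\frac1s.
$$
This proves the lower bound in both ranges.
\end{proof}

For a constant $C$ and $n\le m\le Cn$ we conclude
$$
  p_{envy}(n,m)=\frac12\sqrt m+\frac{m}{4n}+O\!\left(\frac1{\sqrt n}\right).
$$
More generally, $p_{envy}(n,m)=\left(\frac12+o(1)\right)\sqrt m$ whenever $m\ge n$ and $m=o(n^2)$. In particular the price is $\Theta(n^{\alpha/2})$ for $m\ge n$ with $m\in\Theta(n^\alpha)$ and $1\le\alpha<2$.

Little can change beyond our range. Adding items of utility zero shows that $p_{envy}(n,m)$ is non-decreasing in $m$, and Theorem~\ref{thm_main} gives $p_{envy}(n,n(n-1))=n-1$. By \cite{caragiannis} we have $p_{envy}(n,m)\le n-\frac12$ for every $m$. So for all $m\ge n\ge3$ the price differs by at most $1$ from $\frac{ns}{2n-s}$, where $s=\min(\sqrt m,n)$.

\section{Conclusion}

For $n\ge3$ agents with normalized additive utilities and $n\le m\le n(n-1)$ indivisible items, the price of envy-freeness is given by an explicit formula. It grows like $\frac12\sqrt m$ as long as $m$ is subquadratic in $n$, and it reaches $n-1$ at $m=n(n-1)$. For larger $m$ our results, together with the upper bound of \cite{caragiannis}, locate it only within an interval of length $\frac12$.

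Our examples suggest two questions. They use exponentially large weights. What is the price if the utilities, before normalization, are integers bounded by a polynomial in $m$, or take only a few different values? The examples also depend on exact ties. How does the price depend on $m$ if a small amount of envy is tolerated?

\begin{thebibliography}{9}

\bibitem{barman}
S.~Barman, U.~Bhaskar, and N.~Shah, \emph{Optimal bounds on the price of fairness for indivisible goods}, Web and Internet Economics (WINE 2020), Lecture Notes in Computer Science, vol.~12495, 2020, pp.~356--369.

\bibitem{bei}
X.~Bei, X.~Lu, P.~Manurangsi, and W.~Suksompong, \emph{The price of fairness for indivisible goods}, Theory of Computing Systems \textbf{65} (2021), no.~7, 1069--1093.

\bibitem{bertsimas}
D.~Bertsimas, V.F. Farias, and N.~Trichakis, \emph{The price of fairness}, Operations Research \textbf{59} (2011), no.~1, 17--31.

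\bibitem{caragiannis}
I.~Caragiannis, C.~Kaklamanis, P.~Kanellopoulos, and M.~Kyropoulou, \emph{The efficiency of fair division}, Theory of Computing Systems \textbf{50} (2012), no.~4, 589--610.

\bibitem{kurz}
S.~Kurz, \emph{The price of fairness for a small number of indivisible items}, arXiv:1406.5722 (2014).

\bibitem{kyropoulou}
M.~Kyropoulou and A.A. Voudouris, \emph{The price of EF1 for few agents with additive ternary valuations}, arXiv:2508.09869 (2025).

\bibitem{li}
Z.~Li, S.~Liu, X.~Lu, B.~Tao, and Y.~Tao, \emph{A complete landscape for the price of envy-freeness}, Proceedings of the 23rd International Conference on Autonomous Agents and Multiagent Systems, 2024, pp.~1183--1191.

\bibitem{lim}
E.~Lim, T.Y. Neoh, and N.~Teh, \emph{The cost of EFX: Generalized-mean welfare and complexity dichotomies with few surplus items}, arXiv:2601.12849 (2026).

\bibitem{lipton}
R.J. Lipton, E.~Markakis, E.~Mossel, and A.~Saberi, \emph{On approximately fair allocations of indivisible goods}, Proceedings of the 5th ACM Conference on Electronic Commerce, 2004, pp.~125--131.

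\end{thebibliography}

\end{document}
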